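# Memory and trust: The tipping point of a stochastic coordination game can approximate any continuous function of the learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the trust model of Meylahn, den Boer and Mandjes, randomly matched agents play a coordination game with random payoffs and learn by an exponential moving average with rate $\alpha$. Simulations suggest that $\alpha$ loses its influence as the population grows. We show that this fails for general payoff distributions. Prescribe any continuous curve $\theta(\alpha)\in(0,1)$ on a compact set of learning rates in $(0,1)$, and any tolerance. There is a single payoff distribution, with a nearly uniform decision threshold, for which $\theta(\alpha)$ is the tipping point up to that tolerance. Larger mean initial beliefs lead to trust and smaller ones to doubt, except with probability exponentially small in the population size. This holds in large fully mixed populations and on regular networks with sufficiently good expansion. For fully mixed populations, a lower bound shows that the error exponent has the right order. There we also show that, if the payoffs may depend on the population size, the probability of trust from uniform initial beliefs can approximate any continuous $[0,1]$-valued function on such a set of learning rates. The proofs are non-constructive and rest on a separation theorem for mixtures of Bernoulli convolutions.

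**AMS Subject Classification (MSC2020).** Primary: 91A22, 91A26. Secondary: 60J20, 28A80.

**Picture two large societies which face the same random payoffs and start with the same beliefs. They differ only in how quickly their members forget. One might expect this difference to wash out, or at least to act in a consistent direction. We prove that neither need happen. Take any finite list of learning rates, however close together, and label each one "trust" or "doubt". There is a single game in which a large, well mixed population with a listed learning rate very likely ends as its label says, unless it starts close to a consensus. The same game can be chosen so that these learning rates make almost no difference in a small population.**

## I. Introduction

Do the payoffs of everyday interactions determine whether a large society ends up trusting? Meylahn, den Boer and Mandjes [1] study this question in a model where an agent with belief $x$ trusts with probability $F(x)$. The distribution function $F$ summarizes the random payoffs, and beliefs are exponential moving averages with learning rate $\alpha$. Their theorem states that, under mild conditions on $F$, the population is absorbed in universal trust or universal doubt.

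They examine which of the two occurs by simulating $F(x)=x^r$. As the population size $N$ increases, the effect of $\alpha$ fades. They suspect that in large populations $F$ largely settles the outcome, with little left to learning or to chance.

We show that no theorem of this kind holds for general $F$, even arbitrarily close to the case $r=1$ of their simulations. One restriction is evident: raising the initial beliefs can only help trust. If the fate of a large population is determined by $\alpha$ and a common initial belief, then trust must therefore prevail above some tipping curve. Theorem 1 says that, on any compact set of learning rates and to any accuracy, every continuous curve occurs.

In a fully mixed population, a perturbation of $F(x)=x$ of size $\varepsilon$ has this effect once $\varepsilon N$ is large. Proposition 1 shows that it cannot do so while $\varepsilon N/\alpha$ is small. In our examples, then, population growth is what makes the learning rate matter. Theorem 2 treats the intermediate scale, where chance survives and its dependence on $\alpha$ can again be prescribed. Our examples for Theorem 1 cross the diagonal, so they do not contradict the phase transition conjectured in [1] for $F(x)=x^r$.

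The absorption result of [1] has been carried over to a public goods game on networks [2], and recency weighting is studied for other learning processes in [3,4]. It is known that the amount of evidence used by agents can affect equilibrium selection. This holds for the sample size in sampling best response dynamics [5,6] and for the speed of Bayesian learning [7]. Closest in spirit is the work of Chalub and Souza [8], who realize arbitrary fixation probabilities of a Wright–Fisher process as a function of the initial state. There the fitness may be chosen state by state. Here one function of one variable, which does not depend on $\alpha$, must control a two-dimensional phase diagram. We know of no earlier result of this type for a learning rate.

Several of our tools are classical. Bernoulli convolutions have long been known as stationary laws of linear learning rules [9]. Lemma 2 uses Carleman's transform and continuation through a spectral gap [10]. We pass from the averaged drift to the random process by perturbed test functions [11], in the spirit of voter model perturbations [12]. Lemma 7 is a version of Kimura's formula [13] with two time scales [14]. The main new step is the separation of mixtures in Lemmas 2–4.

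In §II we recall the model, and in §III we prove the main theorem. In §IV we study the role of chance. An explicit example follows in §V, and we conclude in §VI.

## II. Model

There are $N\ge2$ agents with beliefs $x_i(t)\in[0,1]$ in rounds $t=0,1,\ldots$. Write $\bar\alpha=1-\alpha$.

**Assumption 1 (Matching).** In each round an ordered pair $(I,J)$ is drawn independently of the past, with $\mathbb P((I,J)=(i,j))=Q_{ij}/N$. The matrix $Q$ is symmetric and stochastic, with zero diagonal.

Let $\Lambda$ be the Euclidean operator norm of $Q$ on vectors with zero sum. As $Q$ has trace zero, $\Lambda\ge1/(N-1)$. Equality holds in the *fully mixed* population of [1], where $Q_{ij}=1/(N-1)$ for $i\ne j$. On a non-bipartite Ramanujan graph of degree $d$ we have $\Lambda\le2/\sqrt d$.

**Assumption 2 (Myopic choice).** Each selected agent independently draws fresh payoffs from a fixed law: $U$ for mutual trust, $Y$ for mutual doubt, $V$ for trusting a doubter and $W$ for doubting a truster. They satisfy $\min(U,Y)>\max(V,W)$. The agent trusts if its belief is at least the threshold $Z=(Y-V)/(U+Y-V-W)$.

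Let $F$ be the distribution function of $Z$. Given the pair and the beliefs, the indicators of trust $\xi_I,\xi_J$ are independent, with means $F(x_I),F(x_J)$. Every law of $Z$ on $(0,1)$ can occur: take $W=V$, $Y=V+Z$ and $U=V+1-Z$.

**Assumption 3 (Belief updating).** The new beliefs of the pair are $\bar\alpha x_I+\alpha\xi_J$ and $\bar\alpha x_J+\alpha\xi_I$. Other beliefs do not change.

Let $p_T$ be the probability that only trust is played from some round on. This is also the probability that all beliefs tend to one. Define $p_D$ likewise for doubt. We write
$$
\langle f\rangle=\frac1N\sum_i f(x_i),\qquad m=\langle x\rangle,\qquad v(x)=x(1-x).
$$
By concavity, $\langle v\rangle\le v(m)$.

Two copies of the process with the same pairs and thresholds preserve the coordinatewise order. Hence $p_T$ is non-decreasing in the initial beliefs. By *reflection* we mean exchanging trust with doubt, $x$ with $1-x$, and $F(x)$ with $1-F(1-x)$.

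Let $\mathcal P$ be the space of real polynomials which vanish at $0$ and $1$. Call $g\in\mathcal P$ *normalized* if $|g'|\le1/2$ on $[0,1]$. Then $|g|\le v$, and for $0<\varepsilon\le1$ the function $x+\varepsilon g(x)$ is a distribution function whose density is within $\varepsilon/2$ of one. It satisfies the assumptions of [1].

## III. Asymptotic analysis

We first state the main theorem. Its proof follows the lemmas on which it depends.

**Theorem 1 (Every continuous tipping curve can be approximated).** *Let $K\subset(0,1)$ be compact, let $\theta:K\to(0,1)$ be continuous, and let $\delta>0$. There are a normalized $g\in\mathcal P$ and constants $\varepsilon_0,\Lambda_0,c>0$ with the following property.*

*Let $0<\varepsilon\le\varepsilon_0$. Let $F(x)=x+\varepsilon g(x)$, or more generally let $F$ be a distribution function with $|F(x)-x-\varepsilon g(x)|\le c\varepsilon v(x)$ on $[0,1]$. Then for every population with $\Lambda\le\Lambda_0$, every $\alpha\in K$ and all initial beliefs,*
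$$
\begin{aligned}
m(0)\ge\theta(\alpha)+\delta\quad&\Longrightarrow\quad p_T\ge1-e^{-c\varepsilon N},\\
m(0)\le\theta(\alpha)-\delta\quad&\Longrightarrow\quad p_D\ge1-e^{-c\varepsilon N}.
\end{aligned}
$$
*In either case, the probability that the losing action is played in or after round $t$ is at most*
$$
e^{-c\varepsilon N}+\frac{16N}{c\varepsilon}\,e^{-c\varepsilon t/N}.\tag{1}
$$

The condition on $\Lambda$ holds in all sufficiently large fully mixed populations. For fixed $\varepsilon$, the bound (1) shows that the outcome is settled after $O(\log N)$ games per agent, with probability tending to one.

**Corollary 1 (The learning rate can dictate the outcome).** *Let $K_T,K_D\subset(0,1)$ be disjoint compact sets and let $0<\delta<1/2$. There is a polynomial $F$, with density as close to one as desired, such that in the fully mixed population $p_T\to1$ for $\alpha\in K_T$ and $p_D\to1$ for $\alpha\in K_D$ as $N\to\infty$. The convergence is exponentially fast, uniformly in $\alpha$ and in initial beliefs with $m(0)\in[\delta,1-\delta]$.*

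*Proof.* Apply Theorem 1 with tolerance $\delta/2$, with $\theta=\delta/2$ on $K_T$ and $\theta=1-\delta/2$ on $K_D$. ∎

Decreasing $\delta$ strengthens Theorem 1, so we assume that $\delta<\theta<1-\delta$ on $K$. Define the disjoint compact sets
$$
S_\pm=\{(\alpha,m)\in K\times[0,1]:\ \pm(m-\theta(\alpha))\ge\delta/2\}.
$$
Constants written $C$ or implied by $O(\cdot)$ may change from line to line. They are uniform in $\alpha\in K$ and do not depend on $N$, $Q$, $\varepsilon$ or the beliefs.

### A. Beliefs in a stationary environment

An agent who meets trust with probability $m$ in every game has the transition operator
$$
P_mf(x)=(1-m)f(\bar\alpha x)+mf(\bar\alpha x+\alpha).
$$
Its stationary law is the Bernoulli convolution $\nu_{\alpha,m}$, which is the law of
$$
X=\alpha\sum_{k\ge0}\bar\alpha^k\omega_k,\qquad \omega_k\text{ independent Bernoulli}(m).
$$
The variable $1-X$ has law $\nu_{\alpha,1-m}$.

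**Lemma 1 (Averaged drift).** *For $g\in\mathcal P$ there are a polynomial $u_g$ in $(x,m)$ and a polynomial $b_g(\alpha,\cdot)$ in $m$, both with coefficients continuous in $\alpha\in(0,1)$, such that $u_g(0,m)=0$ and*
$$
\mathbb Eg(X)=v(m)\,b_g(\alpha,m),\qquad P_mu_g-u_g=v(m)\,b_g(\alpha,m)-g.\tag{2}
$$
*Here $P_m$ acts on the variable $x$.*

*Proof.* For $k\ge1$, the polynomial $P_mx^k-x^k$ has leading term $-(1-\bar\alpha^k)x^k$, and its other coefficients are polynomials in $(\alpha,m)$. Eliminating the powers of $x$ in descending order gives $u_g$, with no constant term, such that $P_mu_g-u_g+g$ does not depend on $x$. Integration against $\nu_{\alpha,m}$ identifies this polynomial in $m$ as $\mathbb Eg(X)$. It vanishes at $m=0$ and $m=1$, so it is divisible by $v(m)$. ∎

We next describe $\nu_{\alpha,m}$ near zero. For $(\alpha,m)\in(0,1)^2$ put
$$
G(x)=\mathbb P(X\le x),\quad \lambda=-\log\bar\alpha,\quad s=\frac{-\log(1-m)}{\lambda},\quad a=\frac{\alpha}{\bar\alpha},\quad w=\frac m{1-m}.
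$$
All of these are functions of $(\alpha,m)$, and $\bar\alpha^s=1-m$. We have $G=0$ on $(-\infty,0]$, and
$$
G(x)\ge(\bar\alpha x)^s\quad(0<x\le1),\qquad G(x)\le(x/\alpha)^s\quad(x>0).\tag{3}
$$
Indeed, the event $\omega_0=\cdots=\omega_{k-1}=0$ has probability $\bar\alpha^{ks}$. For the least $k\ge0$ with $\bar\alpha^k\le x$, it implies $X\le x$. For the least $k\ge0$ with $\alpha\bar\alpha^k\le x$, it is implied by $X\le x$.

Conditioning on $\omega_0$ gives $G(\bar\alpha x)=(1-m)G(x)+mG(x-a)$. The last term vanishes for $x\le a$. For $x>0$ we may therefore define
$$
\tilde G(x)=(1-m)^{-n}G(\bar\alpha^nx),\qquad\text{for any }n\ge0\text{ with }\bar\alpha^nx\le a.
$$
This function is right-continuous and satisfies
$$
\tilde G(e^\lambda x)=e^{\lambda s}\tilde G(x),\qquad 0<\tilde G(x)\le(x/\alpha)^s\qquad(x>0).\tag{4}
$$
Taking $n=1$ gives
$$
\tilde G(x)=G(x)+wG(x-a)\qquad(0<x\le a/\bar\alpha).\tag{5}
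$$
Thus $G$ agrees with a scale invariant function up to the point $a$ and then departs from it. The point of departure reveals the learning rate.

### B. Telling mixtures apart is possible

**Lemma 2 (Cancellation persists at all scales).** *Let $\mu$ be a finite signed measure with compact support in $(0,1)^2$, and suppose that $\int\nu_{\alpha,m}\,d\mu=0$.*

*(i) For all $x>0$ we have $\int\tilde G(x)\,d\mu=0$.*

*(ii) If $\mu$ is supported on the line $m=1/2$, then $\mu=0$.*

*Proof.* We may assume that the support is not empty. On it, let $a_0$ be the minimum of $a$, let $\lambda_1$ be the maximum of $\lambda$, and let $s_1\le s_2$ be the extreme values of $s$. Put
$$
H(y)=\int\tilde G(a_0e^y)\,d\mu.
$$
Since $\tilde G=G$ on $(0,a_0]$, we have $H(y)=0$ for $y\le0$. For each $(\alpha,m)$ define the meromorphic function
$$
R(z)=\frac{\int_0^\lambda e^{-zy}\tilde G(a_0e^y)\,dy}{1-e^{\lambda(s-z)}}.
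$$
Summing geometric series with the help of (4) gives
$$
R(z)=\begin{cases}\ \ \ \int_0^\infty e^{-zy}\tilde G(a_0e^y)\,dy,&\operatorname{Re}z>s,\\[3pt]
-\int_{-\infty}^0e^{-zy}\tilde G(a_0e^y)\,dy,&\operatorname{Re}z<s.\end{cases}\tag{6}
$$
The denominator of $R$ vanishes only at the points $s+2\pi ij/\lambda$ with $j\in\mathbb Z$. None of them lies in the connected open set
$$
\Omega=\{\operatorname{Re}z<s_1\}\cup\{0<|\operatorname{Im}z|<2\pi/\lambda_1\}\cup\{\operatorname{Re}z>s_2\}.
$$
On compact subsets of $\Omega$, the functions $R$ are bounded uniformly over the support of $\mu$. Hence $\mathcal R(z)=\int R(z)\,d\mu$ is holomorphic on $\Omega$.

By (4), (6) and Fubini's theorem,
$$
\mathcal R(z)=-\int_{-\infty}^0e^{-zy}H(y)\,dy=0\qquad(\operatorname{Re}z<s_1).
$$
So $\mathcal R=0$ throughout $\Omega$. For $\operatorname{Re}z>s_2$ this says that $\int_0^\infty e^{-zy}H(y)\,dy=0$. Uniqueness of Laplace transforms and right-continuity give $H=0$, which is (i).

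For (ii), consider the rectangle with corners $s_1-1\pm i\pi/\lambda_1$ and $s_2+1\pm i\pi/\lambda_1$. Its boundary lies in $\Omega$. Each $R$ has exactly one pole inside it. This pole is simple, lies at $z=s$, and has residue
$$
r=\frac1\lambda\int_0^\lambda e^{-sy}\tilde G(a_0e^y)\,dy>0.
$$
Integrating $z^n\mathcal R(z)$ around the rectangle gives $\int s^nr\,d\mu=0$ for all $n\ge0$. On the line $m=1/2$ the function $s=(\log2)/\lambda$ is continuous and injective. The Stone–Weierstrass theorem gives $r\mu=0$, and so $\mu=0$. ∎

**Lemma 3 (Mixtures from opposite sides of the curve differ).** *Let $\mu_\pm$ be finite positive measures with compact supports in $S_\pm\cap(0,1)^2$. If $\int\nu_{\alpha,m}\,d\mu_+=\int\nu_{\alpha,m}\,d\mu_-$, then $\mu_+=\mu_-=0$.*

*Proof.* Suppose otherwise. Let $\alpha_0$ be the least learning rate in the union of the supports, and put $a_0=\alpha_0/\bar\alpha_0$. Both $a$ and $a/\bar\alpha$ increase with $\alpha$. For small $h>0$, equation (5) therefore applies at $x=a_0+h$ on both supports. Lemma 2(i), with $\mu=\mu_+-\mu_-$, now gives
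$$
\int wG(a_0+h-a)\,d\mu_+=\int wG(a_0+h-a)\,d\mu_-.\tag{7}
$$
Only parameters with $a<a_0+h$ contribute. For $r>0$ define
$$
M^r_\pm(h)=\int(a_0+h-a)_+^r\,d\mu_\pm.
$$

Put $\sigma=s(\alpha_0,\theta(\alpha_0))$. The functions $s$ and $\theta$ are continuous, and $s$ is strictly increasing in $m$. So there is $\eta>0$ such that, for all small $h$, the contributing parameters satisfy $s\le\sigma$ on the support of $\mu_-$ and $s\ge\sigma+\eta$ on the support of $\mu_+$.

Apply the lower bound in (3) to the right side of (7), and the upper bound to the left side. The supports are compact and $(a_0+h-a)_+\le h\le1$. Hence, for all small $h$,
$$
M_-^\sigma(h)\le Ch^\eta M_+^\sigma(h)\le\tfrac12M_+^\sigma(h).\tag{8}
$$
Reflection preserves $\alpha$ and the equality of the mixtures, and exchanges the two sides of the curve. With $\sigma'=s(\alpha_0,1-\theta(\alpha_0))$, the same argument gives
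$$
M_+^{\sigma'}(h)\le\tfrac12M_-^{\sigma'}(h)\tag{9}
$$
for all small $h$.

We bring (8) and (9) to a common exponent $r>\max(\sigma,\sigma')$. Euler's beta integral gives
$$
\int_0^h(h-y)^{r-\sigma-1}M_\pm^\sigma(y)\,dy=\mathrm B(r-\sigma,\sigma+1)\,M_\pm^r(h),
$$
and likewise for $\sigma'$. Integrating (8) and (9) in this way yields
$$
M_-^r(h)\le\tfrac12M_+^r(h)\le\tfrac14M_-^r(h).
$$
Both quantities must vanish. But their sum is positive, because $\alpha_0$ occurs in one of the supports. ∎

In words, the behavior of the mixtures near belief zero requires $\mu_+$ to dominate near $\alpha_0$, and their behavior near belief one requires $\mu_-$ to dominate there.

### C. A drift of the required sign is possible

**Lemma 4 (Choice of the payoffs).** *There are a normalized $g\in\mathcal P$ and $\kappa>0$ such that*
$$
b_g\ge\kappa\ \text{ on }S_+,\qquad b_g\le-\kappa\ \text{ on }S_-.\tag{10}
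$$

*Proof.* By compactness and scaling, it suffices to find $g\in\mathcal P$ with these strict signs. Suppose that there is none. The functions equal to $b_g$ on $S_+$ and to $-b_g$ on $S_-$ then form a subspace of $C(S_+\cup S_-)$ which misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give finite positive measures $\rho_\pm$ on $S_\pm$, not both zero, with
$$
\int b_g\,d\rho_+=\int b_g\,d\rho_-\qquad\text{for all }g\in\mathcal P.\tag{11}
$$

We first show that their supports avoid $m=0$ and $m=1$. Take $g_n(x)=x(1-x)^n$ with $n\ge1$, so that $b_{g_n}\ge0$. Let $E_k$ be the event that $\omega_k$ is the first nonzero digit of $X$. It has probability $m(1-m)^k$, and on it $\alpha\bar\alpha^k\le X\le\bar\alpha^k$.

Choose $\sigma>0$ with $(1-\delta)\bar\alpha^{-\sigma}\le1-\delta/2$ on $K$. On $E_0$ we use $g_n(X)\le(1-X)\bar\alpha^{n-1}$. On the other events we use $g_n(x)\le xe^{-nx}\le Cn^{-1-\sigma}x^{-\sigma}$. For $\delta\le m<1$ this gives
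$$
\mathbb Eg_n(X)\le(1-m)\bar\alpha^{n-1}+Cn^{-1-\sigma}\sum_{k\ge1}(1-m)^k\bar\alpha^{-k\sigma}\le C(1-m)n^{-1-\sigma}.
$$
Hence $b_{g_n}\le Cn^{-1-\sigma}$ on $S_+$, including $m=1$ by continuity.

Next choose $m_0\in(0,1)$ such that $s\le\sigma/2$ on $K\times(0,m_0]$. Take $k$ with $\bar\alpha/(2n)<\bar\alpha^k\le1/(2n)$. On $E_k$ we have $g_n(X)\ge\alpha\bar\alpha/(4n)$, and for $0<m\le m_0$,
$$
\mathbb P(E_k)=m\bar\alpha^{ks}\ge m\Big(\frac{\bar\alpha}{2n}\Big)^{\sigma/2}.
$$
Hence $b_{g_n}\ge C^{-1}n^{-1-\sigma/2}$ on $K\times[0,m_0]$. Letting $n\to\infty$ in (11) shows that $\rho_-\{m\le m_0\}=0$. By reflection, $\rho_+\{m\ge1-m_0\}=0$.

The measures $\mu_\pm=\rho_\pm/v(m)$ are therefore finite, with compact supports in $S_\pm\cap(0,1)^2$. By (2) and (11), the two mixtures $\int\nu_{\alpha,m}\,d\mu_\pm$ give the same integral to every polynomial multiple of $v$. By the Weierstrass theorem they agree on $(0,1)$. Neither has an atom at $0$ or $1$, so they are equal. This contradicts Lemma 3. ∎

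### D. The sign of the drift decides the outcome

We now return to the finite population. Let $\Delta$ denote the change in one round, and let $\mathbb E_{\mathbf x}$ denote expectation given the current beliefs.

**Lemma 5 (One round).** *Suppose that $|F(x)-x|\le\varepsilon v(x)$ on $[0,1]$, with $\varepsilon\le1$. Then*
$$
\mathbb E_{\mathbf x}\Delta m=\frac{2\alpha}N\langle F(x)-x\rangle,\qquad
\mathbb E_{\mathbf x}(\Delta m)^2=\frac{2\alpha^2}{N^2}\langle v\rangle(1+\vartheta),\quad|\vartheta|\le2\varepsilon.\tag{12}
$$
*For $\phi\in C^2([0,1]^2)$ put $\Gamma=\langle\phi(\cdot,m)\rangle$. Then $|\Delta\Gamma|\le C/N$, $\ \mathbb E_{\mathbf x}(\Delta\Gamma)^2\le Cv(m)/N^2$, and*
$$
\Big|\mathbb E_{\mathbf x}\Delta\Gamma-\frac2N\langle P_m\phi-\phi\rangle\Big|\le\frac{C(\varepsilon+\Lambda)v(m)}N.\tag{13}
$$
*The constant $C$ depends only on a bound for the $C^2$ norm of $\phi$.*

*Proof.* Both $I$ and $J$ are uniform, and $\Delta m=\frac\alpha N[(\xi_I-x_I)+(\xi_J-x_J)]$. Given the pair, the second moment of $\xi_I-x_I$ is $v(x_I)+(1-2x_I)(F(x_I)-x_I)$. The cross term in the square has mean at most $2\varepsilon^2v(x_I)v(x_J)\le\varepsilon(v(x_I)+v(x_J))$ in absolute value. This proves (12).

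For the remaining claims we may assume by reflection that $m\le1/2$, so that $m\le2v(m)$. Put $\ell=|\Delta x_I|+|\Delta x_J|\le2$. Since $\ell\le x_I+x_J+\xi_I+\xi_J$ and $F(x)\le2x$, we have $\mathbb E_{\mathbf x}\ell\le6m$. Also $|\Delta m|\le\ell/N$ and $|\Delta\Gamma|\le C\ell/N$. The first two bounds follow.

By Taylor's formula,
$$
\Delta\Gamma=\frac1N\sum_i\big[\phi(x_i+\Delta x_i,m)-\phi(x_i,m)\big]+\langle\partial_m\phi\rangle\Delta m+O(\ell/N^2).
$$
The last two terms have mean $O(\varepsilon m/N+m/N^2)$. This fits in (13) because $1/N\le\Lambda$.

Agent $i$ is selected with probability $2/N$, and then meets trust with probability $p_i=\sum_jQ_{ij}F(x_j)$. With $\psi(x)=\phi(\bar\alpha x+\alpha,m)-\phi(\bar\alpha x,m)$, the first term has mean
$$
\frac2N\Big[\langle P_m\phi-\phi\rangle+\frac1N\sum_i(p_i-m)\psi(x_i)\Big].
$$
The average of the $p_i$ is $\langle F\rangle$. Therefore
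$$
\frac1N\sum_i(p_i-m)\psi(x_i)=(\langle F\rangle-m)\langle\psi\rangle+\frac1N\sum_i(p_i-\langle F\rangle)(\psi(x_i)-\psi(0)).
$$
The first part is $O(\varepsilon m)$. By Cauchy–Schwarz and the definition of $\Lambda$, the second is at most $C\Lambda\langle F^2\rangle^{1/2}\langle x^2\rangle^{1/2}=O(\Lambda m)$ in absolute value. ∎

**Lemma 6 (Selection by the averaged drift).** *If a normalized $g\in\mathcal P$ satisfies (10), then the conclusions of Theorem 1 hold for this $g$.*

*Proof.* By reflection it suffices to treat $m(0)\le\theta(\alpha)-\delta$. We shall choose $c\le\min(1,\kappa/4)$ and $\varepsilon_0\le1/2$, so that Lemma 5 applies with $2\varepsilon$ in place of $\varepsilon$. Define
$$
L=m+\alpha\varepsilon\langle u_g(\cdot,m)\rangle,\qquad\tau=\inf\{t:m(t)>\theta(\alpha)-\delta/2\}.
$$
Since $u_g(0,m)=0$, we have $|L-m|\le C\varepsilon m$. For small $\varepsilon_0$ it follows that $m/2\le L\le2m$ and $|L-m|\le\delta/8$.

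When we combine (2), (12) and (13), the terms $\langle g\rangle$ cancel, and
$$
\mathbb E_{\mathbf x}\Delta L\le\frac{2\alpha\varepsilon}N\,v(m)\Big[b_g(\alpha,m)+\frac\kappa4+C(\varepsilon+\Lambda)\Big].
$$
Choose $\varepsilon_0$ and $\Lambda_0$ so that $C(\varepsilon_0+\Lambda_0)\le\kappa/4$. Before time $\tau$ we have $b_g\le-\kappa$ and $v(m)\ge\delta m$. With $c_1=\kappa\delta\min K$ and a constant $C_1$ from Lemma 5, we then have
$$
\mathbb E_{\mathbf x}\Delta L\le-\frac{c_1\varepsilon m}N,\qquad|\Delta L|\le\frac{C_1}N,\qquad\mathbb E_{\mathbf x}(\Delta L)^2\le\frac{C_1m}{N^2}.\tag{14}
$$

Put $\gamma=\min(1,c_1)/C_1$. As $e^y\le1+y+y^2$ for $|y|\le1$, the bounds (14) make $\exp(\gamma\varepsilon NL(t\wedge\tau))$ a supermartingale. On $\{\tau<\infty\}$ we have $L(\tau)-L(0)\ge\delta/4$. Therefore
$$
\mathbb P(\tau<\infty)\le e^{-\gamma\delta\varepsilon N/4}.
$$

Now set $c=\min(1,\kappa/4,\gamma\delta/4,c_1/2)$. The first bound in (14), with $0\le L\le2m$, gives
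$$
\mathbb E[L(t);\,\tau>t]\le2(1-c\varepsilon/N)^t.
$$
Given the beliefs, the probability that somebody trusts in the current round is at most $2\langle F\rangle\le4m\le8L$. Summing over the rounds from $t$ on and adding $\mathbb P(\tau<\infty)$ gives (1). Letting $t\to\infty$ gives the bound on $p_D$. ∎

### E. Proof of the main theorem

*Proof of Theorem 1.* Lemma 4 provides one normalized polynomial which satisfies (10) for all $\alpha\in K$. Lemma 6 provides the constants $\varepsilon_0,\Lambda_0,c$ and the stated bounds. ∎

## IV. The role of chance

In this section the population is fully mixed. We show that chance can remain decisive in arbitrarily large populations, with odds that depend on the learning rate in a prescribed way. The initial beliefs are drawn as in the simulations of [1].

**Theorem 2 (Every continuous probability curve can be approximated).** *Let $K\subset(0,1)$ be compact, let $\varphi:K\to[0,1]$ be continuous, and let $\delta>0$. There is $g\in\mathcal P$ such that the following holds for all sufficiently large $N$. The function $F(x)=x+g(x)/N$ is a distribution function, and the fully mixed population with independent uniform initial beliefs satisfies*
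$$
|p_T-\varphi(\alpha)|\le\delta\qquad\text{for all }\alpha\in K.
$$

### A. A lower bound

**Proposition 1 (Both outcomes remain possible).** *Consider a fully mixed population with $|F(x)-x|\le\varepsilon v(x)$, where $0<\varepsilon\le1/24$. Put $\eta=12\varepsilon N/\alpha$. Then $p_T+p_D=1$, and*
$$
p_T\ge m(0)e^{-\eta},\qquad p_D\ge(1-m(0))e^{-\eta}.\tag{15}
$$
*Moreover,*
$$
\alpha\bar\alpha\sum_{t\ge0}\mathbb Ev(m(t))\le e^\eta\varepsilon^{-2}+N.\tag{16}
$$

*Proof.* We have $|\eta\Delta m|\le24\varepsilon\le1$, and $e^y\ge1+y+y^2/4$ for $|y|\le1$. By (12),
$$
\mathbb E_{\mathbf x}\Delta e^{\eta m}\ge e^{\eta m}(-24\varepsilon^2+36\varepsilon^2)\langle v\rangle\ge\varepsilon^2\langle v\rangle.
$$
So $e^{\eta m(t)}$ is a submartingale, and $\sum_t\mathbb E\langle v\rangle\le e^\eta\varepsilon^{-2}$.

For $\xi\in\{0,1\}$ we have $v(\bar\alpha x+\alpha\xi)=\bar\alpha^2v(x)+\alpha\bar\alpha|\xi-x|$. Furthermore $F(x)\ge x/2$ and $1-F(x)\ge(1-x)/2$. Since $(I,J)$ is a sample without replacement,
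$$
\mathbb E_{\mathbf x}|\xi_J-x_I|\ge\mathbb E_{\mathbf x}[x_J(1-x_I)]\ge v(m).
$$
It follows that $\mathbb E_{\mathbf x}\Delta\langle v\rangle\ge\frac2N\big(\alpha\bar\alpha\,v(m)-\langle v\rangle\big)$. Summing over $t$ gives (16).

By (16), $v(m(t))\to0$ almost surely. As $|\Delta m|\le\alpha<1$, the mean belief converges to $0$ or to $1$, so $p_T+p_D=1$. The submartingale property gives $p_Te^\eta+p_D\ge e^{\eta m(0)}$. Hence
$$
p_T\ge\frac{e^{\eta m(0)}-1}{e^\eta-1}\ge m(0)e^{-\eta}.
$$
Reflection gives the bound on $p_D$. ∎

By (15), the exponent $\varepsilon N$ in Theorem 1 is optimal up to a constant factor. It also follows that $|p_T-m(0)|\le12\varepsilon N/\alpha$. We can therefore choose the game in Corollary 1 so that the rates in $K_T\cup K_D$ give almost the same $p_T$ in all fully mixed populations up to any given size.

### B. The probability of trust

For $g\in\mathcal P$ define
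$$
\chi=\frac{2-\alpha}{\alpha\bar\alpha},\qquad\Psi(y)=\chi\int_{1/2}^yb_g(\alpha,m)\,dm,\qquad\Pi(m)=\frac{\int_0^me^{-\Psi(y)}dy}{\int_0^1e^{-\Psi(y)}dy}.
$$

**Lemma 7 (Kimura's formula).** *Fix $g\in\mathcal P$ and a compact $K\subset(0,1)$. In the fully mixed population with $F(x)=x+g(x)/N$ and $N$ large, we have $p_T=\Pi(m(0))+O(1/N)$, uniformly in $\alpha\in K$ and in the initial beliefs.*

*Proof.* Lemma 5 and Proposition 1 apply with $\varepsilon$ a fixed multiple of $1/N$, and $\Lambda=O(1/N)$. Taylor's formula and (12) give
$$
\mathbb E_{\mathbf x}\Delta\Pi(m)=\frac2{N^2}\Big[\alpha\Pi'(m)\langle g\rangle+\frac{\alpha^2}2\Pi''(m)\langle v\rangle\Big]+O\Big(\frac{v(m)}{N^3}\Big).
$$
Put $\phi=\alpha\Pi'(m)u_g+\frac12\alpha^2\Pi''(m)u_v$ and $L=\Pi(m)+\langle\phi(\cdot,m)\rangle/N$. By (2) and (13),
$$
\mathbb E_{\mathbf x}\Delta L=\frac{2\alpha v(m)}{N^2}\Big[b_g\Pi'+\frac\alpha2b_v\Pi''\Big]+O\Big(\frac{v(m)}{N^3}\Big).
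$$
The variance of $X$ is $v(m)\alpha/(2-\alpha)$. Thus $b_v=2\bar\alpha/(2-\alpha)$ and $\alpha b_v/2=1/\chi$. The bracket vanishes because $\Pi''=-\chi b_g\Pi'$.

By (16), the expected error terms sum over all rounds to $O(1/N)$. Finally, $L=\Pi(m)+O(1/N)$ and $\mathbb E\Pi(m(t))\to p_T$. ∎

### C. Proof of Theorem 2

*Proof.* The functions $\alpha\mapsto b_f(\alpha,1/2)$, with $f\in\mathcal P$, are dense in $C(K)$. Otherwise a nonzero signed measure $\mu$ on $K$ would annihilate them all. As at the end of the proof of Lemma 4, this gives $\int\nu_{\alpha,1/2}\,d\mu=0$, contrary to Lemma 2(ii).

Put $q_n=\alpha^n/(1-\bar\alpha^n)$. The second and third central moments of $X$ are $q_2v(m)$ and $q_3v(m)(1-2m)$. For the cubic $g_0(x)=v(x)(x-1/2)$ we obtain
$$
b_{g_0}=\beta\,(m-\tfrac12),\qquad\beta=1-3q_2+2q_3=\frac{6\bar\alpha^3}{(1+\bar\alpha)(1+\bar\alpha+\bar\alpha^2)}>0.\tag{17}
$$

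Take $g=A^2g_0+Af$ with $f\in\mathcal P$ and $A>0$. For $|y|\le A/2$,
$$
\Psi\Big(\frac12+\frac yA\Big)=\frac{\chi\beta y^2}2+\chi\int_0^yb_f\Big(\alpha,\frac12+\frac zA\Big)dz.
$$
As $A\to\infty$, the last term tends to $\chi b_f(\alpha,1/2)y$, uniformly for $\alpha\in K$ and bounded $y$. Its absolute value is at most $C|y|$. Dominated convergence gives
$$
\Pi(\tfrac12)\longrightarrow\Phi\big(\sqrt{\chi/\beta}\;b_f(\alpha,\tfrac12)\big)
$$
uniformly on $K$, where $\Phi$ is the standard normal distribution function.

Choose a continuous $\varphi_1:K\to(0,1)$ within $\delta/4$ of $\varphi$. By density, choose $f$ so that the limit above is within $\delta/4$ of $\varphi_1$. Then fix $A$ so that $\Pi(1/2)$ is within $\delta/4$ of that limit.

For independent uniform initial beliefs, $\mathbb E|m(0)-1/2|\to0$. The functions $\Pi$ are Lipschitz uniformly in $\alpha\in K$. Lemma 7 now gives $|p_T-\Pi(1/2)|\le\delta/4$ for all large $N$. ∎

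## V. Illustration for three learning rates

Lemma 4 is non-constructive, but simple patterns can be produced by hand. We use three of the learning rates simulated in [1], namely $K=\{0.05,\,0.2,\,0.5\}$. Put $y=2x-1$ and
$$
f(x)=v(x)(1-32y^2+72y^4).
$$
At $m=1/2$, the variable $2X-1$ is a weighted sum of independent signs. Its first even moments are
$$
M_2=q_2,\qquad M_4=3q_2^2-2q_4,\qquad M_6=15q_2^3-30q_2q_4+16q_6.
$$
Thus $b_f(\alpha,1/2)=1-33M_2+104M_4-72M_6$. To three decimals:

| $\alpha$ | $0.05$ | $0.2$ | $0.5$ |
|---|---|---|---|
| $b_f(\alpha,1/2)$ | $0.336$ | $-0.309$ | $0.514$ |

Take $g=g_0+\zeta f$ with $\zeta>0$ small. By (17), $b_g(\alpha,\cdot)$ is strictly increasing and has a single zero $\theta(\alpha)\in(0,1)$ for each $\alpha\in K$. This zero lies below $1/2$ for $\alpha=0.05$ and $\alpha=0.5$, and above $1/2$ for $\alpha=0.2$.

After rescaling $g$, apply Lemma 6 with a small $\delta<\min_K|\theta-1/2|$. We obtain a polynomial $F$ of degree six. Under this $F$, a fully mixed population with independent uniform initial beliefs ends in **trust** at $\alpha=0.05$, in **doubt** at $\alpha=0.2$, and in **trust** at $\alpha=0.5$. Each outcome has probability tending to one as $N\to\infty$.

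## VI. Conclusion

We asked how far the effect of memory in the model of [1] can be predicted in a large population. For general payoffs we found:

- On a compact set of learning rates, the tipping point can approximate any continuous curve. One game achieves this in all large fully mixed populations and on all sufficiently good expanders.
- In fully mixed populations, with payoffs allowed to depend on $N$, the probability of trust from uniform initial beliefs can likewise approximate any continuous curve.
- In fully mixed populations, a perturbation of size $\varepsilon$ needs order $1/\varepsilon$ agents to produce these effects, and that order suffices.

A theorem that memory becomes irrelevant, or that it acts monotonically, therefore needs assumptions on the shape of $F$. Smoothness of the threshold distribution and closeness to the uniform law are not enough.

Our proof gives no bound on the degree of $g$ or on the constants in Theorem 1, so the populations required may be very large. It would be interesting to know how these quantities grow with the oscillation of $\theta$. Networks with poor expansion also remain open, since there the beliefs need not be close to a Bernoulli convolution.
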